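\documentclass[a4paper,11pt,reqno]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\dive}{\operatorname{div}}
\newcommand{\curl}{\operatorname{curl}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\os}{\omega^{\ast}}
\newcommand{\Os}{\Omega^{\ast}}
\newcommand{\Gs}{\Gamma^{\ast}}
\newcommand{\us}{u^{\ast}}
\newcommand{\tf}{\tilde{f}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\gG}{\nabla_{\Gamma}}
\newcommand{\norm}[1]{\|#1\|}

\begin{document}

\title{H\"older stable detection of an obstacle in three-dimensional Stokes flow
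using the coupled complex boundary method}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The recovery of a no-slip obstacle in a three-dimensional Stokes fluid from one pair of boundary data has an infinitely smoothing linearization.
We prove that the nonlinear problem is nevertheless H\"older stable at every real-analytic obstacle bounded by topological spheres, for an open and dense set of applied tractions.
The competing obstacles need not be analytic: a $C^{2,1}$ bound suffices.
For a nonempty open set of tractions, and any topology, the estimate extends to all small Lipschitz perturbations.
The reason is incompressibility, which makes the variance of a rough wall visible from outside unless the skin-friction field transports it without loss.
As a result, the coupled complex boundary method converges at an algebraic rate in the noise, with no penalty term.
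For ellipsoids we find the sharp exponent and show that the cost function has no false local minimizer nearby.
An example with a swirling flow shows that H\"older stability can fail for exceptional tractions.
\end{abstract}

\tableofcontents

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}

Rabago, Afraites and Notsu \cite{RAN24} reconstructed obstacles in a Stokes fluid by minimizing the cost function of the coupled complex boundary method (CCBM).
They used neither a penalty term nor a low-dimensional parametrization, and yet recovered an ellipsoid accurately from data with $30\%$ noise.
This is surprising for a problem regarded as severely ill-posed.
The purpose of this study is to show that, at analytic obstacles, the problem is far more stable than its linearization suggests.

\subsection{Problem setting}

Let $D\subset\R^3$ be a bounded domain with smooth connected boundary $\Sigma$ and outer normal $n$, and fix $\delta>0$.
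We write $\cO_\delta$ for the family of nonempty open Lipschitz sets $\omega\Subset D$ with $\dist(\omega,\Sigma)>\delta$ and $\Omega:=D\setminus\overline\omega$ connected, and we put $\Gamma:=\partial\omega$.
The viscosity is normalized to one, so that $\sigma(u,p)=2e(u)-p\,id$, where $e(u)$ is the symmetric gradient.
A traction $g\in H^{-1/2}(\Sigma)^3$ generates the flow $(u_\omega,p_\omega)$ given by
\begin{equation}\label{eq:forward}
-\Delta u_\omega+\nabla p_\omega=0,\quad \dive u_\omega=0\ \text{ in }\Omega,\qquad
u_\omega=0\ \text{ on }\Gamma,\qquad \sigma(u_\omega,p_\omega)n=g\ \text{ on }\Sigma .
\end{equation}
The exact obstacle is $\os$, with fluid domain $\Os$, boundary $\Gs$ and flow $\us$.
The exact measurement is $f:=\us|_\Sigma$.
It determines $\os$, by the following result.

\begin{theorem}[\cite{ACF05}]\label{thm:unique}
Let $\omega^1,\omega^2\Subset D$ be open Lipschitz sets with $D\setminus\overline{\omega^j}$ connected.
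If two Stokes flows, vanishing on $\partial\omega^1$ and on $\partial\omega^2$ respectively, have the same nonzero velocity and the same traction on $\Sigma$, then $\omega^1=\omega^2$.
\end{theorem}

In practice one knows only some $\tf$ with
\[
\norm{\tf-f}_{H^{-1/2}(\Sigma)}\leqslant\varepsilon .
\]
The CCBM, which originates in \cite{CGHZ14}, computes the complex Stokes flow $(u,p)=(u_r+iu_i,\,p_r+ip_i)$ in $\Omega$ with
\begin{equation}\label{eq:ccbm}
u=0\ \text{ on }\Gamma,\qquad \sigma(u,p)n+iu=g+i\tf\ \text{ on }\Sigma .
\end{equation}
The cost function of \cite{RAN24} is
\[
J(\omega;\tf):=\frac12\int_\Omega\big(|u_i|^2+|p_i|^2\big)\,dx .
\]
A nonparametric algorithm returns a shape with small cost and limited regularity, however regular $\os$ may be.
This leads to the following question.

\begin{problem}\label{prob}
Fix $\os$ and $g$.
Estimate the Hausdorff distance $d_H(\Gamma,\Gs)$ in terms of $J(\omega;\tf)$ and $\varepsilon$, assuming as little as possible about $\omega$.
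\end{problem}

\subsection{Stability results for shape recovery}

The closest earlier result is due to Ballerini \cite{Bal10}.
For obstacles with a $C^{2,\alpha}$ bound, a data error $\eta$ gives a distance $O((\log|\log\eta|)^{-\beta})$; the Navier--Stokes case is treated in \cite{Bal13}.
A single logarithm is known for scalar equations \cite{ABRV00} and for rigid inclusions in plates \cite{MRV19}.
In the scalar case the logarithm cannot be avoided \cite{DR03}.
These estimates are uniform in both obstacles, whereas the constants in Problem \ref{prob} may depend on $\os$.

In shape optimization, the instability is read from the shape Hessian.
For least-squares and Kohn--Vogelius functionals the Hessian at $\os$ is compact \cite{BCD11,CDKT13}, so it hardly sees oscillating perturbations.
Analyticity of $\os$ does not change this.
H\"older rates are usually obtained by excluding such perturbations, either through a finite-dimensional model (see \cite{Car26} for a general principle) or through a penalty term and a source condition \cite{EKN89}.

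\subsection{The skin friction and contribution to the literature}

Let $\nu$ be the unit normal of $\Gs$ pointing into the fluid.
Our analysis is based on the \emph{skin-friction field}
\[
\tau:=\partial_\nu\us|_{\Gs},
\]
which is tangent to $\Gs$ because $\us$ is divergence free and vanishes there.
We show that the dynamics of $\tau$ governs the stability.
For a real-analytic $\Gs$, our contributions are the following.

\begin{itemize}
\item If $\tau$ is a Morse--Smale field, then
\[
d_H(\Gamma,\Gs)\leqslant c\,\big(J(\omega;\tf)^{1/2}+\varepsilon\big)^{\theta}
\]
for all obstacles with a given $C^{2,1}$ bound.
This covers an open and dense set of tractions when the components of $\Gs$ are spheres.
If $\tau$ has no closed orbit, any $C^{1,\beta}$ bound suffices, and small Lipschitz perturbations are allowed as well (Theorem \ref{thm:main}).
\item Let $\os$ be an ellipsoid in an arbitrary container, and let $\tau$ be Morse--Smale without closed orbits.
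Then $|\omega\triangle\os|$ is bounded by $J(\omega;f)^{1/4}$ up to a logarithm, and the exponent is optimal (Theorem \ref{thm:ellipsoid}).
Moreover, every other stationary shape in a smooth neighborhood of $\os$ is a strict saddle (Theorem \ref{thm:landscape}).
This is a local converse, at second order, to the necessary optimality condition of \cite{RAN24}.
\item Some condition on $g$ is necessary.
For a ball in a concentric ball, a constant traction gives the optimal exponent, while a pure torque gives no H\"older estimate at all (Theorem \ref{thm:balls}).
\end{itemize}

Several ingredients have precedents.
Second-order expansions for rough walls appear in \cite{KBS10}, and a transpiration velocity caused by roughness is part of the wall model of \cite{LSPB20}.
Proving rigidity by pairing the data with a test function of one sign is the idea of dual certificates in moment problems; see, e.g., \cite{dCG12}.
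We also use the Rellich argument of \cite{FKV88}, the energy functions of \cite{Mey68}, and the rotated vector fields of \cite{Duf53}.

The paper proceeds as follows.
Section \ref{sec:prelim} collects the tools.
Section \ref{sec:main} contains the H\"older estimate, its genericity, and the convergence rate for noisy data.
Section \ref{sec:ell} treats ellipsoids and balls, and Section \ref{sec:concl} concludes.
The lemmas are proved in Appendix \ref{app}.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Preliminaries}\label{sec:prelim}

From now on, $\os\in\cO_\delta$ has a real-analytic boundary, possibly with several components.

\textbf{Notations.}
A \emph{Stokes flow} is a solution of the homogeneous Stokes system.
We usually suppress its pressure and write $\sigma(v)$ for its stress.
For $\varphi\in H^{-1/2}(\Sigma)^3$, we denote by $v_\varphi$ the solution of \eqref{eq:forward} in $\Os$ with traction $\varphi$; thus $\us=v_g$.
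For two Stokes flows and a closed surface $S$ whose normal $\nu_S$ points away from the obstacle, set
\[
B_S(w,v):=\int_S\big(\sigma(w)\nu_S\cdot v-\sigma(v)\nu_S\cdot w\big).
\]
By Green's formula, $B_S(w,v)=B_{S'}(w,v)$ if both flows are defined between $S$ and $S'$.

For $k\geqslant1$ and $0<\beta\leqslant1$, the class $\cO^{k,\beta}_{r,M}$ consists of those $\omega\in\cO_\delta$ which, in the ball of radius $r$ around each boundary point, are the subgraph of a function of $C^{k,\beta}$ norm at most $M$ in suitable Cartesian coordinates.
A norm without subscript, applied to a function on $\Gs$, is that of $L^2(\Gs)$.
The constants hidden in $\lesssim$ may depend on $D$, $\delta$, $\os$, $g$ and the class under consideration, but not on the competing obstacle or on $\tf$.

\subsection{The cost function and the boundary misfit}

We measure the misfit of an obstacle by
\[
m(\omega):=\norm{u_\omega-f}_{H^{-3/2}(\Sigma)} .
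\]

\begin{lemma}\label{lem:cost}
If $\omega\in\cO_\delta$ contains a ball of radius $r_0$, then $m(\omega)\leqslant c\,(J(\omega;\tf)^{1/2}+\varepsilon)$, with $c=c(D,\delta,r_0)$.
\end{lemma}

\begin{lemma}\label{lem:cont}
Let $\omega_j,\omega\Subset D$ be nonempty open Lipschitz sets with connected fluid domains.
Suppose that each compact subset of $\omega$ lies in $\omega_j$, and each compact subset of $\overline D\setminus\overline\omega$ is disjoint from $\omega_j$, for large $j$.
Then $u_{\omega_j}\to u_\omega$ in $L^2(\Sigma)^3$.
\end{lemma}

\subsection{Normal perturbations of the exact obstacle}

Near $\Gs$ we use the coordinates $x+y\nu(x)$ with $x\in\Gs$, and we put $T_t:=\{|y|<t\}$.
The Jacobian of these coordinates is $\jmath=1+O(y)$.
Solutions of the Dirichlet problem for the Stokes system are analytic up to an analytic boundary \cite{Mor58}.
Hence there is $y_0>0$ such that every $v_\varphi$ extends to a Stokes flow in $\Os\cup T_{y_0}$, with
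\begin{equation}\label{eq:extension}
\norm{v_\varphi}_{C^k(T_{y_0})}\leqslant c_k\norm{\varphi}_{H^{-1/2}(\Sigma)} .
\end{equation}
(The uniformity in $\varphi$ follows from the analytic estimates, or from Baire's theorem.)
In particular, $\tau$ is analytic.
Conversely, analytic wall data can be prescribed freely.

\begin{lemma}\label{lem:CK}
Let $b$ be an analytic tangent field and $q$ an analytic function on $\Gs$.
For some $t>0$ there is a Stokes flow $v$ in $T_{2t}$ with $v=0$, $\partial_\nu v=b$ and pressure $q$ on $\Gs$.
If $b=0$, then $v=\frac12y^2\gG q+y^3\tilde v$ with $\tilde v$ smooth.
\end{lemma}

For a small Lipschitz function $h$ on $\Gs$, let $\omega_h$ be the obstacle bounded by $\Gamma_h:=\{y=h(x)\}$.
Its fluid domain is $\Omega_h$, its flow is $u_h$, and its normal pointing into the fluid is $\nu_h$.
We always write
\[
L:=\norm{h}_{W^{1,\infty}(\Gs)},\qquad w:=u_h-\us\quad\text{in }\Omega_h .
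\]
Thus $w$ is a Stokes flow with $w=-\us$ on $\Gamma_h$ and $\sigma(w)n=0$ on $\Sigma$.

Fix $\chi_0\in C_c^\infty(-y_0,y_0)$ equal to one near $0$.
The map $\Phi_h:(x,y)\mapsto(x,y+\chi_0(y)h(x))$ sends $\Os$ onto $\Omega_h$, and $|D\Phi_h-id|\lesssim L$.
So there is a small $L_0\in(0,1)$ such that the Poincar\'e, trace, Korn and inf-sup constants of $\Omega_h$ are uniform for $L\leqslant L_0$.
The variational problems transported by $\Phi_h$, and hence their solutions, depend analytically on $h\in W^{1,\infty}(\Gs)$.
For $L\leqslant L_0$ we also have
\begin{equation}\label{eq:basic}
\norm{w}_{H^s(\Sigma)}\leqslant c_s\quad\text{for every }s,
\qquad J(\omega_h;f)\lesssim\norm{w}_{H^{-1/2}(\Sigma)}^2 .
\end{equation}
The first bound is boundary regularity for the traction problem.
For the second, note that if $u$ solves \eqref{eq:ccbm}, then $u-u_h$ has imaginary part $u_i$ and Robin datum $i(\tf-u_h)$.

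The next lemma reduces global estimates to local ones.

\begin{lemma}\label{lem:compact}
Let $f\neq0$ and fix a class $\cO^{k,\beta}_{r,M}$.
There is $M'$ with the following property.
For every $L_1>0$, each $\omega$ in the class with $m(\omega)$ small enough equals $\omega_h$ for some $h$ with $L\leqslant L_1$ and $\norm{h}_{C^{k,\beta}}\leqslant M'$.
\end{lemma}

\subsection{Some concepts from dynamical systems}

A vector field on a closed surface is \emph{Morse--Smale} if it has finitely many zeros and closed orbits, all of them hyperbolic, every forward or backward limit set is one of them, and no orbit joins two saddles or a saddle to itself.
We use the following classical facts; see \cite{Pei62,Sma61} and \cite[Chap.~4]{PdM82}.
\begin{itemize}
\item Morse--Smale fields form a $C^1$-open set. So do those without closed orbits, and such fields exist on every closed surface.
\item On a sphere, a field is Morse--Smale as soon as its zeros and closed orbits are hyperbolic and it has no saddle connection.
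\end{itemize}
We define
\[
\cG:=\{g\in H^{-1/2}(\Sigma)^3\mid\tau\text{ is Morse--Smale}\},\qquad
\cG_0:=\{g\in\cG\mid\tau\text{ has no closed orbit}\}.
\]
If $g\in\cG$, then $f\neq0$, since $f=0$ forces $\us=0$.
For such $g$, let $Z$ be the union of the zeros and closed orbits of $\tau$, and let $\rho:=\dist(\cdot,Z)$ on $\Gs$.

\begin{lemma}\label{lem:lyap}
For $g\in\cG$ there is an analytic function $q$ on $\Gs$ such that
\begin{equation}\label{eq:lyap}
\tau\cdot\gG q\gtrsim\rho^2,\qquad|\gG q|\lesssim\rho .
\end{equation}
If $g\in\cG_0$, then $q$ can be taken to be the restriction of a polynomial.
\end{lemma}

\begin{lemma}\label{lem:hardy}
Let $g\in\cG$ and $L\leqslant L_0$. Then
\begin{equation}\label{eq:hardy}
\norm{h}_{L^\infty}^3\lesssim\norm{h^2}\lesssim L\norm{\rho h}.
\end{equation}
If in addition $h$ lies in a bounded subset of $C^K(\Gs)$, $K\geqslant2$, then
\begin{equation}\label{eq:interp}
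\norm{h}^{1+1/K}\lesssim\norm{\rho h},\qquad L\lesssim\norm{h}^{(K-1)/(K+1)} .
\end{equation}
\end{lemma}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{H\"older stability analysis}\label{sec:main}

\subsection{The stability estimate for $J$}

Our answer to Problem \ref{prob} is the following theorem.

\begin{theorem}\label{thm:main}
Let $\os\in\cO_\delta$ have a real-analytic boundary.
\begin{enumerate}
\item[(i)] The sets $\cG_0\subset\cG$ are nonempty and open in $H^{-1/2}(\Sigma)^3$.
If every component of $\Gs$ is a topological sphere, then $\cG$ is dense.
\item[(ii)] For each $g\in\cG$ there is $\theta>0$ such that, for all $r$ and $M$,
\begin{equation}\label{eq:main}
d_H(\Gamma,\Gs)\lesssim m(\omega)^\theta\lesssim\big(J(\omega;\tf)^{1/2}+\varepsilon\big)^\theta
\qquad\text{for all }\omega\in\cO^{2,1}_{r,M}.
\end{equation}
\item[(iii)] If $g\in\cG_0$, then \eqref{eq:main} holds on every class $\cO^{1,\beta}_{r,M}$.
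It also holds for all $\omega=\omega_h$ with $h$ in a neighborhood of $0$ in $W^{1,\infty}(\Gs)$.
\end{enumerate}
\end{theorem}

Let us first explain the result formally.
A rapidly oscillating $h$ is invisible at first order.
At second order it has two effects on the outer flow.
One is a tangential slip.
The other is an additional flux $\frac12h^2\tau$ along the wall, which by conservation of mass produces the normal velocity $-\frac12\dive_\Gamma(h^2\tau)$.
A test flow with zero wall shear and wall pressure $q$ ignores every tangential slip, including the whole first-order term.
It measures only
\[
-\frac12\int_{\Gs}q\,\dive_\Gamma(h^2\tau)=\frac12\int_{\Gs}h^2\,\tau\cdot\gG q .
\]
If $q$ increases along the orbits of $\tau$, this single number controls all frequencies of $h$ at once.

\subsection{The quadratic term: Proof of Theorem \ref{thm:main}(ii) and (iii)}

We need two more lemmas.
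The first is a Rellich estimate in the manner of \cite{FKV88}.
Its constant does not involve the curvature of $\Gamma_h$.

\begin{lemma}\label{lem:rellich}
Let $h$ be smooth with $L\leqslant L_0$, and let $V$ be a Stokes flow, smooth in $\overline{\Omega_h}$, with $\sigma(V)n=0$ on $\Sigma$.
Then $\norm{\sigma(V)\nu_h}_{L^2(\Gamma_h)}\lesssim\norm{V}_{H^1(\Gamma_h)}$.
\end{lemma}

\begin{lemma}\label{lem:prop}
Let $0<2t\leqslant y_0$ and $S:=\{y=t\}$.
There are $c$ and $\theta_0\in(0,1]$ such that $|w|+|\sigma(w)|\leqslant c\,m(\omega_h)^{\theta_0}$ on $S$ whenever $L\leqslant\min\{L_0,t/4\}$.
\end{lemma}

The formal computation is justified by the following expansion.

\begin{proposition}\label{prop:key}
Let $0<2t\leqslant y_0$ and $S=\{y=t\}$, and let $v$ be a Stokes flow in $T_{2t}$ vanishing on $\Gs$.
For smooth $h$ with $L\leqslant\min\{L_0,t/4\}$,
\begin{equation}\label{eq:key}
\Big|B_S(w,v)-\int_{\Gs}\int_0^{h}2e(\us):e(v)\,\jmath\,dy\Big|
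\leqslant c\,\norm{\us}_{L^2(\Gamma_h)}\norm{v}_{H^1(\Gamma_h)},
\end{equation}
with $c$ independent of $h$ and $v$.
In particular,
\begin{equation}\label{eq:first}
-\langle\varphi,w\rangle_\Sigma=\int_{\Gs}h\,\tau\cdot\partial_\nu v_\varphi
+O\big(L^2\norm{v_\varphi}_{C^2(T_L)}\big).
\end{equation}
\end{proposition}

\begin{proof}
Let $V$ be the Stokes flow in $\Omega_h$ with $V=v$ on $\Gamma_h$ and zero traction on $\Sigma$.
Both $w$ and $V$ are traction free on $\Sigma$, so $B_{\Gamma_h}(w,V)=B_\Sigma(w,V)=0$.
Since $v-V=0$ and $w=-\us$ on $\Gamma_h$, we get
\[
B_S(w,v)=B_{\Gamma_h}(w,v-V)=\int_{\Gamma_h}\sigma(v)\nu_h\cdot\us-\int_{\Gamma_h}\sigma(V)\nu_h\cdot\us .
\]
We have $\dive(\sigma(v)\us)=2e(v):e(\us)$, and $\us=0$ on $\Gs$.
By the divergence theorem, the first integral on the right is the double integral in \eqref{eq:key}.
Lemma \ref{lem:rellich} bounds the second.

For $v=v_\varphi$ we have $B_S(w,v)=B_\Sigma(w,v)=-\langle\varphi,w\rangle_\Sigma$.
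Also $2e(\us):e(v)=\tau\cdot\partial_\nu v$ on $\Gs$, $\norm{\us}_{L^2(\Gamma_h)}\lesssim L$, and $\norm{v}_{H^1(\Gamma_h)}\lesssim L\norm{v}_{C^2(T_L)}$.
This gives \eqref{eq:first}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(ii) and (iii)]
Take $q$ from Lemma \ref{lem:lyap}, and let $v$ be the flow of Lemma \ref{lem:CK} with $b=0$ and wall pressure $q$.
We may assume $2t\leqslant y_0$.
Let $h$ be smooth with $L$ small.

\underline{Step 1.}
We have $e(\us)=\operatorname{sym}(\tau\otimes\nu)+O(y)$ and $e(v)=y\operatorname{sym}(\gG q\otimes\nu)+O(y^2)$.
Therefore
\[
2e(\us):e(v)\,\jmath=y\,\tau\cdot\gG q+O\big(y^2|\tau|+y^2|\gG q|+|y|^3\big).
\]
Hence the double integral in \eqref{eq:key} differs from $\frac12\int h^2\,\tau\cdot\gG q$ by at most a constant times
\[
\norm{h^2}\big(\norm{h\tau}+\norm{h\gG q}+\norm{h^2}\big).
\]
On $\Gamma_h$ we have $|\us|\lesssim|h\tau|+h^2$.
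The function $x\mapsto v(x+h(x)\nu(x))$ and its tangential gradient are $O(L|h\gG q|+h^2)$.
So the right side of \eqref{eq:key} is at most a constant times
\[
\big(\norm{h\tau}+\norm{h^2}\big)\big(L\norm{h\gG q}+\norm{h^2}\big).
\]
Now $\norm{h\gG q}\lesssim\norm{\rho h}$ by \eqref{eq:lyap}, and $\norm{h^2}\lesssim L\norm{\rho h}$ by \eqref{eq:hardy}.
We conclude that
\begin{equation}\label{eq:quadratic}
\Big|B_S(w,v)-\frac12\int_{\Gs}h^2\,\tau\cdot\gG q\Big|
\lesssim L\norm{\rho h}\big(\norm{h\tau}+\norm{\rho h}\big).
\end{equation}

\underline{Step 2.}
If $g\in\cG_0$, then $\tau$ vanishes on $Z$.
Thus $\norm{h\tau}\lesssim\norm{\rho h}$, and the right side of \eqref{eq:quadratic} is $O(L)\norm{\rho h}^2$.
If $g\in\cG$ and $h$ is bounded in $C^3$, then \eqref{eq:interp} with $K=3$ gives
\[
L\norm{h\tau}\lesssim\norm{h}^{3/2}\lesssim\norm{h}^{1/6}\norm{\rho h}\lesssim L^{1/6}\norm{\rho h}.
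\]
The right side of \eqref{eq:quadratic} is then $O(L^{1/6})\norm{\rho h}^2$.
In both cases, \eqref{eq:lyap} yields for small $L$ the lower bound
\begin{equation}\label{eq:coercive}
\norm{\rho h}^2\lesssim B_S(w,v).
\end{equation}

\underline{Step 3.}
By \eqref{eq:hardy}, \eqref{eq:coercive} and Lemma \ref{lem:prop},
\[
d_H(\Gamma_h,\Gs)^6=\norm{h}_{L^\infty}^6\lesssim\norm{\rho h}^2\lesssim m(\omega_h)^{\theta_0}.
\]
By mollification and Lemma \ref{lem:cont}, this extends to Lipschitz $h$ in the first case, and to $h$ bounded in $C^{2,1}$ in the second, always with $L$ small.
Put $\theta=\theta_0/6$.
Lemma \ref{lem:compact} gives the first inequality in \eqref{eq:main} when $m(\omega)$ is small, and otherwise it is trivial.
The second inequality is Lemma \ref{lem:cost}.
\end{proof}

\subsection{Generic tractions: Proof of Theorem \ref{thm:main}(i)}

Write $\tau_g$ for the skin friction generated by $g$.

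\begin{lemma}\label{lem:runge}
The linear map $g\mapsto\tau_g$ is bounded from $H^{-1/2}(\Sigma)^3$ to the space of $C^1$ tangent fields on $\Gs$, and its range is dense.
\end{lemma}

This map is compact, so the preimage of an open dense set need not be dense.
We therefore cannot simply invoke Peixoto's density theorem.
Instead, we perturb $\tau_g$ inside finite-dimensional subspaces of the range.

\begin{proof}[Proof of Theorem \ref{thm:main}(i)]
Lemma \ref{lem:runge} shows at once that $\cG_0$ and $\cG$ are open and nonempty.
Now assume that the components of $\Gs$ are spheres, and fix any $g$.

\underline{Step 1.}
By density and compactness, there are $g_1,\dots,g_N$ such that the $1$-jets of the fields $\tau_{g_j}$ span the space of $1$-jets at every point of $\Gs$.
The map sending $(x,s)\in\Gs\times\R^N$ to the $1$-jet of $\tau_g+\sum s_j\tau_{g_j}$ at $x$ is then a submersion.
At a nonhyperbolic zero, the value of the field vanishes, and so does the determinant or the trace of its derivative.
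Such jets lie in finitely many submanifolds of codimension at least three.
Their preimage has dimension at most $N-1$ and projects onto a null set in $\R^N$.
After an arbitrarily small change of $g$, we may thus assume that $\tau^0:=\tau_g$ has only hyperbolic zeros.
There are finitely many of them.

\underline{Step 2.}
A dense subspace meets a closed subspace of finite codimension in a dense set.
So there is $b=\tau_{g'}$ which vanishes at the zeros of $\tau^0$ and is as close as we like to $\nu\times\tau^0$ in $C^1$.
As the zeros are nondegenerate, we can arrange that $|b-\nu\times\tau^0|\leqslant\frac12|\tau^0|$.
For small $s$, the field $\tau^s:=\tau^0+sb$ has the same zeros as $\tau^0$, they remain hyperbolic, and
\[
\det(\tau^s,\partial_s\tau^s)=\det(\tau^0,b)>0\quad\text{away from the zeros}.
\]
This is a rotated family in the sense of \cite{Duf53}, and we recall the classical consequences.

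If $x(t;s)$ is a smooth family of orbits of $\tau^s$, then $\zeta:=\det(\tau^s,\partial_sx)$ satisfies
\[
\dot\zeta=(\dive_\Gamma\tau^s)\,\zeta+\det(\tau^0,b).
\]
Starting from $\zeta(0)=0$, we see that each local return map has a nonzero derivative in $s$.
Its fixed points $(z,s)$ therefore form a graph $s=s(z)$, and the closed orbit through $z$ is nonhyperbolic exactly when $s'(z)=0$.
Countably many return maps account for all closed orbits.
By Sard's theorem, all closed orbits are hyperbolic for almost every $s$.

Integrating the same equation from $t=\mp\infty$ gives $\zeta>0$ along unstable separatrices and $\zeta<0$ along stable ones.
Hence every saddle connection splits at a nonzero rate in $s$, and connections occur for only countably many $s$.
On spheres, it follows that $g+sg'\in\cG$ for almost every small $s$.
\end{proof}

\subsection{Reconstruction from noisy data}

\begin{corollary}[Convergence without penalization]\label{cor:noise}
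Let $g$ and a class of obstacles be as in Theorem \ref{thm:main}(ii) or (iii).
Every $\omega$ in the class with $J(\omega;\tf)\leqslant J(\os;\tf)+\varepsilon^2$ satisfies $d_H(\Gamma,\Gs)\lesssim\varepsilon^\theta$.
If the class contains $\os$, this applies to every minimizer of $J(\cdot\,;\tf)$ over the class, and to every minimizer up to an error $\varepsilon^2$.
\end{corollary}

\begin{proof}
In $\Os$, the flow $u-\us$ has Robin datum $i(\tf-f)$.
Hence $J(\os;\tf)\lesssim\varepsilon^2$, and \eqref{eq:main} applies.
\end{proof}

\begin{remark}
The noise need not be small pointwise.
Partition $\Sigma$ into cells $K_j$ of area at most $\ell^2$, and let $\tf-f=\sum\xi_j1_{K_j}$, with independent centered $\xi_j$ of variance at most $s^2$.
Since $L^{4/3}(\Sigma)\subset H^{-1/2}(\Sigma)$,
\[
\mathbb E\norm{\tf-f}^2_{H^{-1/2}(\Sigma)}\lesssim s^2\sum_j|K_j|^{3/2}\lesssim s^2\ell .
\]
At a fixed noise amplitude, the expected error in Corollary \ref{cor:noise} is therefore $O(\ell^{\theta/2})$.
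\end{remark}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Ellipsoidal obstacles}\label{sec:ell}

The unknown exponent in Theorem \ref{thm:main} comes only from Lemma \ref{lem:prop}.
For an ellipsoid the test flow extends up to $\Sigma$, and that lemma is no longer needed.

\subsection{The sharp exponent}

\begin{theorem}\label{thm:ellipsoid}
\begin{enumerate}
\item[(i)] Let $\os$ be an ellipsoid and $g\in\cG_0$.
For the obstacles of Theorem \ref{thm:main}(iii),
\[
|\omega\triangle\os|\lesssim\big(\eta\log(2+1/\eta)\big)^{1/2},
\qquad\eta:=J(\omega;\tf)^{1/2}+\varepsilon .
\]
\item[(ii)] For every analytic $\os$, every $g$, every $k$ and every $\gamma>1/4$, the estimate $|\omega_h\triangle\os|\lesssim J(\omega_h;f)^\gamma$ fails in each $C^k$ neighborhood of $h=0$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Let $q$ be the polynomial of Lemma \ref{lem:lyap}.
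Let $(U,\Pi)$ be the Stokes volume potential solving
\[
-\Delta U+\nabla\Pi=1_{\os}\nabla q,\qquad\dive U=0\quad\text{in }\R^3 .
\]
Then $U$ is $C^1$ and $\Pi$ is continuous.
By Ferrers' theorem \cite{Fer77}, the Newtonian potential of an ellipsoid with polynomial density is a polynomial inside the ellipsoid.
The Stokeslet is $\frac1{8\pi}(\delta_{jk}|x|^{-1}-x_j\partial_k|x|^{-1})$, so $U$ is a sum of products of polynomials with such potentials and their derivatives.
Hence $U$ agrees in $\os$ with a polynomial $U_0$.
By the equation, $\Pi$ agrees there with a polynomial $\Pi_0$.

The pair $(U_0,\Pi_0-q)$ is a Stokes flow in $\R^3$.
Thus $(U-U_0,\ \Pi-\Pi_0+q)$ is a Stokes flow outside $\os$, with zero velocity, zero velocity gradient and pressure $q$ on $\Gs$.
By uniqueness for the Cauchy problem, it continues the flow $v$ in \eqref{eq:coercive} to the whole exterior of $\os$.
Consequently
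\begin{equation}\label{eq:sharp}
\norm{\rho h}^2\lesssim B_\Sigma(w,v)=-\int_\Sigma\sigma(v)n\cdot w\lesssim m(\omega_h)
\end{equation}
for small $L$.
By Lemma \ref{lem:cont}, this holds for Lipschitz $h$ too.

Since $Z$ is finite, splitting $\Gs$ at $\rho=s$ and using the Cauchy--Schwarz inequality gives
\[
|\omega_h\triangle\os|\lesssim\norm{h}_{L^1}\lesssim\norm{\rho h}\,\log^{1/2}(2+1/s)+s^2 .
\]
We choose $s^4=\eta$ and conclude with Lemmas \ref{lem:cost} and \ref{lem:compact}.

(ii) Let $\chi\neq0$ be a smooth cutoff on $\Gs$, supported where $\gG x_1\neq0$.
Take $h=t\chi\cos(Nx_1)$ with $t=N^{-j}$, where $j>k$ is fixed and $N\to\infty$.
Then $h\to0$ in $C^k$ and $|\omega_h\triangle\os|\gtrsim t$.
By \eqref{eq:extension} and $j$ integrations by parts, the integral in \eqref{eq:first} is $O(t^2)\norm{\varphi}_{H^{-1/2}}$.
Hence $\norm{w}_{H^{1/2}(\Sigma)}\lesssim t^2N^2$, and \eqref{eq:basic} gives $J(\omega_h;f)\lesssim t^{4-4/j}$.
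It remains to choose $j$ so large that $\gamma(4-4/j)>1$.
\end{proof}

\subsection{Second-order shape sensitivity and local minimizers}

Corollary \ref{cor:noise} concerns global minimizers, while a descent method can be expected to find only local ones.
Near an ellipsoid, local minimizers are accurate as well.

\begin{theorem}\label{thm:landscape}
Let $\os$ be an ellipsoid and $g\in\cG_0$, and put $\mathcal J(h):=J(\omega_h;\tf)$.
There are $K\in\mathbb N$ and $L_2>0$, independent of $\tf$, with the following property.
If $h\in C^\infty(\Gs)$ satisfies $\norm{h}_{C^K}\leqslant L_2$ and
\[
\mathcal J'(h)k=0,\qquad\mathcal J''(h)[k,k]\geqslant0\qquad\text{for all }k\in C^\infty(\Gs),
\]
then $\norm{h}_{W^{1,\infty}}\leqslant\varepsilon^{2/5}$.
In particular, for exact data, $\os$ is the only local minimizer of $J$ among these shapes.
\end{theorem}

\begin{proof}
Suppose that $\varepsilon<L^{5/2}$.
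We show that the cost is then too small to be compatible with \eqref{eq:sharp}.
Write $|k|_1:=\norm{k}_{W^{1,\infty}}$.
The constants below involve only a fixed finite number of derivatives of $h$, so they are uniform once $K$ is large.

\underline{Step 1: Consequences of the optimality conditions.}
Let $R(h):=\tf-u_h|_\Sigma$, whose norms are taken in $H^{-1/2}(\Sigma)^3$.
As noted after \eqref{eq:basic}, the pair $(u_i,p_i)$ depends linearly on $R(h)$.
Composing it with $\Phi_h$ and multiplying by $(\det D\Phi_h)^{1/2}$, we obtain
\[
\mathcal J=\tfrac12\norm{F}^2_{L^2(\Os)},\qquad F(h)=A(h)R(h).
\]
Here $R$ and the bounded linear operator $A$ are analytic in $h\in W^{1,\infty}$.
Put $E:=\norm{F(h)}_{L^2(\Os)}$.
For large $K$, \eqref{eq:interp}, \eqref{eq:sharp} and Lemma \ref{lem:cost} give $L^{2+1/500}\lesssim E+\varepsilon$.
Hence
\begin{equation}\label{eq:Elower}
E\gtrsim L^{2+1/500}.
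\end{equation}

From now on, all derivatives are evaluated at $h$.
Taylor's formula gives
\[
F(0)=F-F'h+\tfrac12F''[h,h]+O(L^3),
\]
and $F(0)=O(\varepsilon)$.
Pairing with $F/E$ and using $\langle F,F'h\rangle=0$, we find
\[
E+\tfrac12\langle F/E,F''[h,h]\rangle=O(L^{5/2}).
\]
In particular $E\lesssim L^2$, so $m(\omega_h)\lesssim L^2$.
Interpolation with $\norm{w}_{H^{1/2}(\Sigma)}\lesssim L$ gives $\norm{R}\lesssim L^{3/2}$.
By Taylor's formula, $\norm{R'h}\lesssim L^{3/2}$ as well.

Let $\varphi:=A^\top F/E$, which is bounded in $H^{1/2}(\Sigma)^3$, and let $H(k):=\langle R''[k,k],\varphi\rangle$.
We apply the product rule to $F=AR$ in the last display, in the identity $\langle F,F'k\rangle=0$, and in the inequality $\norm{F'k}^2+\langle F,F''[k,k]\rangle\geqslant0$.
Using $E\gtrsim L^{5/2}$, we obtain
\begin{gather}
E+\tfrac12H(h)=O(L^{5/2}),\label{eq:c0}\\
|\langle R'k,\varphi\rangle|\lesssim L^{3/2}|k|_1,\label{eq:c1}\\
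H(k)\geqslant-c\big(L^{1/2}|k|_1^2+L^{-5/2}\norm{R'k}^2\big).\label{eq:c2}
\end{gather}

\underline{Step 2: The shape Hessian.}
We identify functions on $\Gs$ and on $\Gamma_h$.
Let $(z,\pi)$ solve \eqref{eq:forward} in $\Omega_h$ with traction $\varphi$.
On $\Gamma_h$, put $a:=\partial_yu_h$, $b:=\partial_yz$ and $\mu:=\nu\cdot\nu_h$.
The fields $a$ and $b$ are tangent to $\Gamma_h$, and $\sigma(z)\nu_h=\mu^{-1}b-\pi\nu_h$.
By elliptic regularity, any fixed number of derivatives of $a$, $b$ and $\pi$ is bounded.

The shape derivatives $u'$ and $u''$ of $u_h$ in the direction $k$ are Stokes flows with zero traction on $\Sigma$.
Differentiating the no-slip condition gives
\[
u'=-ka,\qquad u''=-2k\,\partial_yu'-k^2\partial_y^2u_h\qquad\text{on }\Gamma_h .
\]
For a tangent field $\xi$ on $\Gamma_h$, let $\cN\xi$ be the tangential part of $-\partial_{\nu_h}V$, where $V$ is the Stokes flow equal to $\xi$ on $\Gamma_h$ and traction free on $\Sigma$.
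Because $\dive u'=0$, the difference $\partial_yu'-\mu\,\cN(ka)$ is a first-order tangential differential operator applied to $k$.
Green's formula with $z$, followed by an integration by parts of the terms containing $k\gG k$, now yields
\begin{equation}\label{eq:hessian}
\langle R'k,\varphi\rangle=\int_{\Gamma_h}\mu^{-1}k\,a\cdot b,\qquad
H(k)=2\int_{\Gamma_h}\cN(ka)\cdot kb+\int_{\Gamma_h}W k^2 .
\end{equation}
The function $W$ is independent of $k$ and bounded in $C^1$.

The operator $\cN$ is classical pseudodifferential of order one.
In the half-space $y>0$, the decaying flow with tangential boundary value $\xi e^{i\zeta\cdot x}$ is
\[
\big(\xi-y(\zeta\cdot\xi)(\zeta/|\zeta|+i\nu)\big)e^{i\zeta\cdot x-|\zeta|y}.
\]
So $\cN$ has principal symbol $|\zeta|\,id+\zeta\otimes\zeta/|\zeta|$, in agreement with \cite{KBS10}.

\underline{Step 3: The adjoint shear $b$ is small.}
Fix $x_0\in\Gamma_h$ and a unit tangent vector $\zeta$ at $x_0$.
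For $\lambda\geqslant L^{-1/72}$, put $s:=\lambda^{-1/3}$.
Let $\chi\geqslant0$ be a standard bump of height one and radius $s$ at $x_0$, and define $k_1+ik_2:=\chi e^{i\lambda\zeta\cdot x}$.
Then $|k_j|_1\lesssim\lambda$.
The first formula in \eqref{eq:hessian} is valid for every traction $\varphi$.
Integrating it by parts $216$ times gives $\norm{R'k_j}\lesssim(\lambda s)^{-216}\leqslant L^2$.
By \eqref{eq:c2},
\begin{equation}\label{eq:test}
H(k_1)+H(k_2)\geqslant-cL^{1/2}\lambda^2 .
\end{equation}

Next we replace $\cN$ in \eqref{eq:hessian} by its principal symbol at the frequency $\lambda\gG(\zeta\cdot x)$.
The error is $O(\norm{\chi}_{H^1}^2)=O(1)$.
Freezing the coefficients at $x_0$ costs $O(\lambda s^3)=O(1)$.
Therefore
\[
H(k_1)+H(k_2)=2\lambda\big[a\cdot b+(a\cdot\zeta)(b\cdot\zeta)\big](x_0)\int_{\Gamma_h}\chi^2+O(1).
\]
Take $\lambda=L^{-1/4}$, so that $s=L^{1/12}$.
By \eqref{eq:test}, the bracket is at least $-cs$.
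By \eqref{eq:c1} with $k=\chi$, we have $|a\cdot b|(x_0)\lesssim s+L^{3/2}s^{-3}\lesssim s$.
The minimum of $(a\cdot\zeta)(b\cdot\zeta)$ over unit vectors $\zeta$ in the tangent plane is $\frac12(a\cdot b-|a||b|)$.
We deduce that
\[
|a||b|\lesssim L^{1/12}\quad\text{on }\Gamma_h .
\]

Elliptic estimates for $w$ and interpolation give $|a-\tau|\lesssim\norm{h}_{C^3}\lesssim L^{1/2}$.
Also $|\tau|\gtrsim\rho$, since the zeros of $\tau$ are nondegenerate.
Hence $|b|\lesssim L^{1/24}$ where $\rho\geqslant L^{1/24}$.
As $b$ is uniformly Lipschitz, this bound holds everywhere.
Since $\cN$ is bounded from $H^1$ to $L^2$, \eqref{eq:hessian} becomes
\begin{equation}\label{eq:local}
H(k)=\int_{\Gamma_h}Wk^2+O\big(L^{1/24}|k|_1^2\big).
\end{equation}

\underline{Step 4: Conclusion.}
Use \eqref{eq:test} again, now with $\lambda=L^{-1/72}$ and $s=L^{1/216}$.
By \eqref{eq:local},
\[
\int_{\Gamma_h}W\chi^2\geqslant-cL^{1/24}\lambda^2=-cs^3 .
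\]
Thus $W(x_0)\geqslant-cs$ for every $x_0$.
Taking $k=h$ in \eqref{eq:local} gives $H(h)\geqslant-cL^{2+1/216}$.
By \eqref{eq:c0}, $E\lesssim L^{2+1/216}$.
This contradicts \eqref{eq:Elower} when $L_2$ is small.
\end{proof}

\subsection{Effect of the choice of traction}

The three-dimensional tests of \cite{RAN24} use a constant traction.
We finally compare this choice with a pure torque, in the same geometry.

\begin{theorem}\label{thm:balls}
Let $D$ be the unit ball and $\os$ the concentric ball of radius $R<1-\delta$.
\begin{enumerate}
\item[(i)] Every nonzero constant traction belongs to $\cG_0$.
This remains true for all analytic obstacles sufficiently close to $\os$ in $C^3$.
\item[(ii)] Let $g=e_3\times x$.
For every $k$ there are smooth $h_N\neq0$, tending to $0$ in $C^k$, such that
\[
J(\omega_{h_N};f)=O\big(d_H(\Gamma_{h_N},\Gs)^s\big)\qquad\text{for every }s>0 .
\]
\end{enumerate}
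\end{theorem}

\begin{proof}
Write $r=|x|$ and $\hat x=x/r$.

(i) By symmetry, $\tau$ is a multiple of the tangential part of $g$.
If the multiple is not zero, $\tau$ is a gradient field with one hyperbolic source and one hyperbolic sink.
With $\vartheta$ the angle from $g$, the flow has the stream function
\[
\Psi(r)\sin^2\vartheta,\qquad\Psi=c_4r^4+c_2r^2+c_1r+c_{-1}r^{-1}.
\]
On $\Sigma$ one computes
\[
\sigma_{rr}=-6(2c_4+c_1+2c_{-1})\cos\vartheta,\qquad\sigma_{r\vartheta}=-6(c_4+c_{-1})\sin\vartheta .
\]
A constant traction therefore requires $3c_4+c_1+3c_{-1}=0$.
If $\tau=0$, then $\Psi$ has a triple zero at $R$, which means that $\Psi=c_4(r^4-5R^2r^2+5R^3r-R^5r^{-1})$.
Then $c_4(3+5R^3-3R^5)=0$.
So $\Psi=0$, which contradicts $g\neq0$.
The last assertion follows because $\tau$ depends continuously, in $C^1$, on $C^3$ deformations of the obstacle.

(ii) Let $P_l$ be the Legendre polynomials.
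For $l\geqslant1$, let $\psi_l$ be a multiple of $P_l'(\hat x_3)$ such that $Y_l:=\psi_l\,e_3\times\hat x$ has unit norm in $L^2(\Sigma)^3$.
The $Y_l$ are orthonormal toroidal harmonics.
Since $|P_l'|\leqslant l^2$, Bernstein's inequality gives $\norm{\psi_l}_{C^j}\lesssim l^{j+2}$.
The fields
\[
v_l:=\frac{R}{2l+1}\Big(\Big(\frac rR\Big)^l-\Big(\frac Rr\Big)^{l+1}\Big)Y_l
\]
are Stokes flows with zero pressure, and $v_l=0$, $\partial_\nu v_l=Y_l$ on $\Gs$.
The traction $\varphi_l$ of $v_l$ on $\Sigma$ is a positive multiple of $(l-1+(l+2)R^{2l+1})Y_l$, and so is not zero.
For $l\leqslant N$ and large $N$, we have $\norm{v_l}_{C^2(T_{1/N})}\lesssim N^2$.
The flow $\us$ is a multiple of $v_1$, and $\tau=R^{-3}e_3\times\hat x$.

Put $t:=N^{-k-12}$.
For $\alpha\in\R^N$ with $|\alpha|\leqslant t$, define
\[
h:=t\,\Re(\hat x_1+i\hat x_2)^N+\sum_{l=1}^N\alpha_l\psi_l .
\]
Then $\norm{h}_{C^j}\lesssim tN^{j+3}$ for each $j$.
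Looking at the equator, we also see that $\norm{h}_{L^\infty}\geqslant t$.
The first term of $h$ has zero mean on each parallel, so \eqref{eq:first} gives
\[
-R\,\langle\varphi_l,w\rangle_\Sigma=\alpha_l+O(N^{10}t^2),\qquad l=1,\dots,N .
\]
For large $N$, the continuous map $\alpha\mapsto(\alpha_l+R\langle\varphi_l,w\rangle_\Sigma)_{l\leqslant N}$ therefore sends the ball $|\alpha|\leqslant t$ into itself.
Brouwer's theorem gives a fixed point.
For the corresponding $h=h_N$, the trace $w|_\Sigma$ is orthogonal to $Y_1,\dots,Y_N$.

The obstacle $\omega_{h_N}$ is invariant under the rotation by $2\pi/N$ about $e_3$ and under the reflection $x_2\mapsto-x_2$.
The traction $g$, and hence $w$, is invariant under this rotation and odd under this reflection.
Expand $w|_\Sigma$ in vector spherical harmonics, and consider its component of degree $l<N$.
By the rotation invariance, this component is axisymmetric.
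It is thus a combination of $P_l\hat x$, $\gG P_l$ and $Y_l$.
The first two are even under the reflection, and the third is excluded by orthogonality.

So all components of degree less than $N$ vanish.
By \eqref{eq:basic}, $J(\omega_{h_N};f)=O(N^{-s})$ for every $s$, while $d_H(\Gamma_{h_N},\Gs)\geqslant N^{-k-12}$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusion}\label{sec:concl}

At an analytic obstacle with Morse--Smale skin friction, the quadratic part of the Stokes measurement detects the oscillations that the linear part misses.
This gives H\"older stability among competitors of finite regularity, and algebraic convergence rates for the CCBM without a penalty term.
For ellipsoids whose skin friction has no closed orbit, it also gives the sharp exponent and excludes false local minimizers nearby.

The constants depend on the exact obstacle and on the traction.
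The density of $\cG$ has been proved only for boundaries of genus zero.
We have not proved convergence of the Sobolev gradient iteration itself.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\appendix
\section{Proofs of the lemmas}\label{app}

\subsection{Proof of Lemma \ref{lem:cost}}

By \eqref{eq:ccbm}, the Stokes flows $u_r$ and $u_i$ have tractions $g+u_i$ and $\tf-u_r$ on $\Sigma$.
Let $\phi\in H^2(D)^3$ be supported within distance $\delta$ of $\Sigma$.
Two integrations by parts give
\[
\langle\tf-u_r,\phi\rangle_\Sigma-\int_\Sigma u_i\cdot2e(\phi)n
=-\int_\Omega\big(u_i\cdot\dive2e(\phi)+p_i\dive\phi\big).
\]
Up to tangential derivatives of $\phi$, we have $2e(\phi)n=\partial_n\phi+(\partial_n\phi\cdot n)n$.
So the pair $(\phi,2e(\phi)n)$ can be prescribed freely in $H^{3/2}(\Sigma)^3\times H^{1/2}(\Sigma)^3$, with control of $\norm{\phi}_{H^2}$.
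It follows that
\[
\norm{\tf-u_r}_{H^{-3/2}(\Sigma)}+\norm{u_i}_{H^{-1/2}(\Sigma)}\lesssim J(\omega;\tf)^{1/2}.
\]
The flow $u_r-u_\omega$ has traction $u_i$ on $\Sigma$.
Extended by zero, it vanishes on a ball of radius $r_0$, and Korn's inequality in $D$ is uniform for such fields.
The energy estimate gives $\norm{u_r-u_\omega}_{H^1(D)}\lesssim\norm{u_i}_{H^{-1/2}(\Sigma)}$.
The lemma follows from the triangle inequality.\qed

\subsection{Proof of Lemma \ref{lem:cont}}

Extended by zero, the flows $u_{\omega_j}$ are bounded in $H^1(D)^3$, by the same Korn inequality.
Any weak limit is divergence free and vanishes in $\omega$.
It satisfies the weak form of \eqref{eq:forward} for all divergence-free test fields that vanish near $\overline\omega$.

These fields are dense among the divergence-free fields vanishing in $\omega$.
Indeed, one subtracts a divergence-free extension of the trace supported near $\Sigma$, and then uses the density of compactly supported solenoidal fields in a Lipschitz domain \cite[Chap.~I, Thm.~1.6]{Tem01}.
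Hence the limit is $u_\omega$.
Compactness of the trace map ends the proof.\qed

\subsection{Proof of Lemma \ref{lem:CK}}

We apply the Cauchy--Kovalevskaya theorem twice.
First we solve $\Delta\pi=0$ near $\Gs$ with $\pi=q$ and $\partial_\nu\pi=-\dive_\Gamma b$.
Then we solve $\Delta v=\nabla\pi$ with $v=0$ and $\partial_\nu v=b$.

The function $\dive v$ is harmonic and vanishes on $\Gs$.
Since $b$ is tangent, on $\Gs$ we have
\[
\partial_\nu\dive v=\nu\cdot\partial_y^2v+\dive_\Gamma b=\nu\cdot\Delta v+\dive_\Gamma b=0 .
\]
Hence $\dive v=0$.
If $b=0$, then $\partial_y^2v=\Delta v=\gG q$ on $\Gs$, which gives the expansion.\qed

\subsection{Proof of Lemma \ref{lem:compact}}

Let $\omega_j$ belong to the class, with $m(\omega_j)\to0$.
By the Arzel\`a--Ascoli theorem, along a subsequence the boundaries converge in $C^1$ to the boundary of a $C^{k,\beta}$ set $\omega\Subset D$.
For large $j$, the set $\omega_j$ is the image of $\omega$ under a diffeomorphism of $D$, so $D\setminus\overline\omega$ is connected.
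Lemma \ref{lem:cont} gives $u_\omega=f$ on $\Sigma$, and Theorem \ref{thm:unique} gives $\omega=\os$.

The boundaries $\partial\omega_j$ are therefore eventually normal graphs over $\Gs$, with $h_j\to0$ in $C^1$.
By the implicit function theorem, the $C^{k,\beta}$ norms of the $h_j$ are bounded in terms of $r$, $M$ and $\Gs$.\qed

\subsection{Proof of Lemma \ref{lem:lyap}}

Meyer's theorem \cite[Thm.~1]{Mey68} provides, for the Morse--Smale field $\tau$, a smooth function $q_1$ with $\gG q_1=0$ on $Z$ and $\tau\cdot\gG q_1\gtrsim\rho^2$.
(It is the negative of his $\xi$-function.)
On each component $Z_j$ of $Z$, this function takes a constant value $c_j$.

The closed orbits of $\tau$ are analytic curves.
By Cartan's Theorem A \cite{Car57} and compactness, there are finitely many analytic functions $f_1,\dots,f_N$ on $\Gs$ whose common zero set is $Z$ and whose differentials span the conormal space at each point of $Z$.
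The same holds for each $Z_j$; let $F_j$ be the corresponding sum of squares.
The analytic function
\[
q_0:=\Big(\sum_jc_j\prod_{l\neq j}F_l\Big)\Big/\Big(\sum_j\prod_{l\neq j}F_l\Big)
\]
equals $c_j+O(\rho^2)$ near $Z_j$.
If $Z$ is finite, we choose instead polynomials for the $f_j$ and a Hermite interpolation polynomial for $q_0$.

By Taylor's formula and a partition of unity, $q_1=q_0+\sum c_{jl}f_jf_l$ with smooth coefficients $c_{jl}$.
Define $q$ by replacing each $c_{jl}$ with a polynomial that is $\eta$-close to it in $C^1$.
Clearly $|\gG q|\lesssim\rho$.
Since $Z$ is invariant under the flow of $\tau$, we have $\tau\cdot\gG f_j=O(\rho)$.
Hence $|\tau\cdot\gG(q-q_1)|\lesssim\eta\rho^2$, and \eqref{eq:lyap} holds for small $\eta$.\qed

\subsection{Proof of Lemma \ref{lem:hardy}}

Let $X$ be a smooth tangent field equal to $\gG(\rho^2)$ near $Z$.
Then $|X|\lesssim\rho$ and $\dive_\Gamma X\geqslant2$ on $Z$, so $1\leqslant\dive_\Gamma X+c\rho$ on $\Gs$.
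For Lipschitz $\phi$, integration by parts gives
\[
\int_{\Gs}\phi^2\lesssim\int_{\Gs}\rho\,|\phi|\big(|\gG\phi|+|\phi|\big).
\]
With $\phi=h^2$, we get $\norm{h^2}^2\lesssim L\int\rho|h|^3\leqslant L\norm{\rho h}\norm{h^2}$.
Moreover, $|h|\geqslant\frac12\norm{h}_{L^\infty}$ on a disc of radius $\frac12\norm{h}_{L^\infty}$, because $L\leqslant1$.
This proves \eqref{eq:hardy}.

With $\phi=h$, we get $\norm{h}^2\lesssim\norm{\rho h}\norm{h}_{H^1}\lesssim\norm{\rho h}\norm{h}^{1-1/K}$.
This is the first inequality in \eqref{eq:interp}.
The second is the Gagliardo--Nirenberg inequality on a surface.\qed

\subsection{Proof of Lemma \ref{lem:rellich}}

Let $P$ be the pressure of $V$, and put
\[
N_0:=\norm{V}_{H^1(\Gamma_h)},\qquad N_1:=\norm{\nabla V}_{L^2(\Gamma_h)},\qquad N_2:=\norm{P}_{L^2(\Gamma_h)} .
\]
Uniform well-posedness gives $\norm{V}_{H^1(\Omega_h)}+\norm{P}_{L^2(\Omega_h)}\lesssim N_0$.
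By boundary regularity, $|\nabla V|+|P|\lesssim N_0$ on $\Sigma$.

Let $X:=\chi_0(y)\nu$.
On $\Gamma_h$ we have $\mu:=X\cdot\nu_h\geqslant\frac12$.
By the Stokes equations, the vector field with components
\[
|\nabla V|^2X_j-2\sum_{k,l}(\partial_jV_l-P\delta_{jl})X_k\partial_kV_l
\]
has divergence $O(|\nabla V|^2+|P||\nabla V|)$.
Since $\dive V=0$, we have $\nu_h\cdot\partial_{\nu_h}V=O(|\gG V|)$ on $\Gamma_h$.
The normal component of the above field on $\Gamma_h$ is therefore
\[
-\mu|\partial_{\nu_h}V|^2+O\big(|\gG V|(|\nabla V|+|P|)\big).
\]
The divergence theorem yields
\begin{equation}\label{eq:rel}
N_1^2\lesssim N_0(N_0+N_1+N_2).
\end{equation}

To estimate the pressure, let $n$ denote the outer normal on all of $\partial\Omega_h$.
Let $\psi$ be harmonic in $\Omega_h$, with $\partial_n\psi=P$ on $\Gamma_h$ and $\psi=0$ on $\Sigma$.
Then $\norm{\psi}_{H^1(\Omega_h)}\lesssim N_2$.
Applying the divergence theorem to $|\nabla\psi|^2X-2(X\cdot\nabla\psi)\nabla\psi$, and using regularity at $\Sigma$, we get $\norm{\nabla\psi}_{L^2(\partial\Omega_h)}\lesssim N_2$.
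Since $\nabla P=-\curl\curl V$,
\[
\int_{\partial\Omega_h}P\,\partial_n\psi=\int_{\Omega_h}\nabla P\cdot\nabla\psi
=-\int_{\partial\Omega_h}(n\times\curl V)\cdot\nabla\psi .
\]
Hence $N_2^2\lesssim(N_0+N_1)N_2$.
Together with \eqref{eq:rel}, this gives $N_1+N_2\lesssim N_0$.\qed

\subsection{Proof of Lemma \ref{lem:prop}}

Let $S':=\{y=t/2\}$, and let $U$ be the region between $S'$ and $\Sigma$.
Green's representation formula expresses the velocity and pressure of $w$, extended by zero outside $U$, as a sum $W_\Sigma+W_{S'}$ of layer potentials.
The traction of $w$ vanishes on $\Sigma$, so $W_\Sigma$ is a double layer with density $w|_\Sigma$.
Thus $W_\Sigma$ and its gradient are $O(m(\omega_h))$ on compact sets disjoint from $\Sigma$.

By interior estimates, the Cauchy data of $w$ on $S'$ are bounded uniformly in $h$.
The exterior of $S'$ is connected.
Choose in it a compact connected set which contains $S$ and a closed ball outside $\overline D$.
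The potential $W_{S'}$ has a uniformly bounded holomorphic extension to a fixed complex neighborhood of this set.
On the ball, $W_{S'}=-W_\Sigma=O(m(\omega_h))$.

We now apply the two-constants theorem on complexified line segments, along a finite chain of balls.
It gives $|W_{S'}|+|\nabla W_{S'}|\lesssim m(\omega_h)^{\theta_0}$ on $S$, for some $\theta_0\in(0,1]$.
Since $m(\omega_h)$ is bounded, the lemma follows.\qed

\subsection{Proof of Lemma \ref{lem:runge}}

Boundedness follows from \eqref{eq:extension}.
Analytic tangent fields are dense in $C^1$, so it suffices to approximate such a field $b$.
Let $v$ be the flow in $T_{2t}$ given by Lemma \ref{lem:CK} for this $b$ and $q=0$, and put $\Lambda:=\{0<y<t\}$.
We show by the usual Runge duality argument that $v$ lies in the $L^2(\Lambda)$ closure of the flows $v_\varphi$.

Let $G\in L^2(\Lambda)^3$ be orthogonal to every $v_\varphi$.
Let $z$ solve the Stokes system in $\Os$ with body force $G1_\Lambda$, with $z=0$ on $\Gs$ and zero traction on $\Sigma$.
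Then
\[
\langle\varphi,z\rangle_\Sigma=\int_\Lambda G\cdot v_\varphi=0\quad\text{for all }\varphi,
\]
so $z=0$ on $\Sigma$.
By unique continuation, $z$ and its pressure vanish in the connected set $\Os\setminus\overline\Lambda$.
Green's formula for $z$ and $v$ in $\{0<y<3t/2\}$ therefore has no boundary terms, and it gives $\int_\Lambda G\cdot v=0$.
This proves the claim.

Finally, $v-v_\varphi$ is a Stokes flow in $\Lambda$ vanishing on $\Gs$.
Local boundary regularity gives
\[
\norm{b-\tau_\varphi}_{C^1(\Gs)}\lesssim\norm{v-v_\varphi}_{L^2(\Lambda)},
\]
and the right side can be made arbitrarily small.\qed

\end{document}
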